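# ON THE PRICE OF RANDOM NODE IDS: AN ALL-OR-NOTHING SMOOTHNESS LAW FOR MAX-CUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random node IDs allow a graph neural network (GNN) to treat symmetric nodes differently. We determine, in the worst case, how steeply a GNN must depend on Gaussian IDs in order to output a large cut of a graph $G$. Steepness is the root mean square gradient of a node's output, and the size of the network is unrestricted. Every approximation ratio below the Goemans–Williamson constant $0.878\ldots$ is attained with a gradient bounded independently of $G$. For every fixed ratio strictly between this constant and $1$, a gradient of order $\sqrt{\log|\mathrm{Aut}(G)|}$ suffices on every graph. The same order is necessary on an infinite family of $n$-node graphs, where it is $n^{\Omega(1)}$. For fixed ratios close to $1$, order $\sqrt n$ always suffices and is necessary for infinitely many $n$. The lower bounds hold for every equivariant architecture with Gaussian randomness. They use no complexity assumption and no continuity with respect to the graph.

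## 1 INTRODUCTION

Message passing GNNs are widely used to solve combinatorial problems. A deterministic GNN gives the same output to nodes related by an automorphism, so it cannot even output the bipartition of an even cycle. The usual remedy is to perturb the node attributes at random. The perturbations act as IDs, yield approximation algorithms (Sato et al., 2021), and make the model universal (Abboud et al., 2021).

Universality does not say how irregular the network must be. Anonymous, in *On the Effect of Input Perturbations for Graph Neural Networks*, asked how much the output must vary in order to exploit random IDs. That paper proves an uncertainty principle for graph-level outputs and applies it to parameters such as the maximum cut. Its $\sqrt n$ bounds assume that the gradients are bounded from below. It therefore leaves open whether a task can itself force large gradients, and at what accuracy this begins.

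We answer both questions for the task of outputting a large cut. The change occurs exactly at the ratio $\alpha_{\mathrm{GW}}=0.878\ldots$ of Goemans & Williamson (1995). The obstruction is not computational. It applies to a model of unlimited size designed for a single graph whose optimal cuts are all known. Such a model must still use its IDs to choose among symmetric solutions, and we show that it cannot choose smoothly.

Our contributions are as follows.

- We prove an all-or-nothing law. Below $\alpha_{\mathrm{GW}}$, bounded gradients suffice. For every fixed ratio in $(\alpha_{\mathrm{GW}},1)$, the worst-case gradient has order $\sqrt{\log|\mathrm{Aut}(G)|}$, and this is polynomial in $n$ on our hard graphs.
- We prove an uncertainty principle for all measurable equivariant models. On the hard graphs, the advantage over $\alpha_{\mathrm{GW}}$ is at most $\varepsilon$ plus the sensitivity to a polynomially small perturbation of the IDs.
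- On the same graphs, we deduce that beating $\alpha_{\mathrm{GW}}$ by a constant needs polynomial degree for polynomial threshold models, and $\exp(n^{\Omega(1)})$ restarts for models with a bounded Lipschitz constant.

## 2 RELATED WORKS

**Theory of GNNs.** IDs and random attributes are studied by Loukas (2020), Sato et al. (2021), Abboud et al. (2021), Soeteman et al. (2026) and Gonon et al. (2026). Nerem et al. (2026) show that uniformly Lipschitz message passing networks with random attributes are not universal for graph invariants across graph sizes. These works do not locate an approximation threshold for smooth models.

Yau et al. (2024) show that GNNs can capture semidefinite programming algorithms, and argue optimality from the Unique Games Conjecture. OpenAI (2026a;b) proved that conjecture and the NP-hardness of beating $\alpha_{\mathrm{GW}}$. NP-hardness restricts efficient networks under a complexity assumption, and says nothing about smoothness. The barrier of Gamarnik (2023) is unconditional, but concerns networks of bounded depth.

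**Other related works.** Fleming & Yoshida (2024) use PCPs to prove polynomial sensitivity bounds for near-optimal Max-Cut algorithms. Yoshida & Zhang (2026) obtain linear sensitivity bounds from locally testable codes, which we also use. In those works the *instance* is perturbed. Here the graph is fixed and only the random IDs are perturbed.

Our proof borrows substantially from hardness of approximation. The nonlinear decoder in Appendix B.1 and the scheme of the reduction in B.2 are due to OpenAI (2026a), building on Khot et al. (2018). We prove the variants we need and do not claim those ideas. Appendix B.3 is the test of Khot et al. (2007). Quotients of the noisy cube, as in B.4, go back to Khot & Vishnoi (2005). The new step is to turn a stable equivariant model on a graph with a *large* cut into a cut of a second graph whose cuts are all *small*.

## 3 BACKGROUND, MOTIVATION, AND PROBLEM FORMULATION

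### 3.1 Graph Neural Networks (GNNs)

Let $G=([n],\mathcal E)$ be a simple graph with at least one edge. A GNN starts from $\mathbf h_v^{(0)}=x_v\in\mathbb R^d$ and computes

$$\mathbf h_v^{(\ell)}=\Phi_\ell\Big(\mathbf h_v^{(\ell-1)}+\sum_{u\in\mathcal N(v)}\Psi_\ell(\mathbf h_u^{(\ell-1)})\Big),\tag{1}$$

where $\Phi_\ell,\Psi_\ell$ are continuously differentiable. The last layer gives $h_v(x)\in[-1,1]$. The IDs $x_v$ are independent standard Gaussians. Depth, width and $d$ are arbitrary.

Our lower bounds use only the following property of (1).

**Definition 1.** An *equivariant model* on $G$ consists of a finite-dimensional Euclidean space $E$ with an orthogonal action of $\mathrm{Aut}(G)$, and a measurable map $h:E\to[-1,1]^n$ with $h_{\gamma v}(\gamma x)=h_v(x)$ for all automorphisms $\gamma$. Its input $x$ is a standard Gaussian in $E$.

This includes graph transformers, higher-order GNNs, Gaussian noise on edges, and any isomorphism-invariant noiseless attributes.

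### 3.2 Random Node Attributes Perturbation

Let $\mathbb E_v$ denote the average with weights $\lambda_v=\deg(v)/2|\mathcal E|$. For $\tau\in[0,1]$, let $x'$ be a standard Gaussian that is $(1-\tau)$-correlated with $x$.

**Definition 2.** The *sensitivity* of $h$ and, when $h$ is locally Lipschitz, its *gradient size* are given by

$$\mathrm{sens}_\tau(h)^2=\mathbb E_v\mathbb E|h_v(x)-h_v(x')|^2,\qquad L(h)^2=\mathbb E_v\mathbb E\|\nabla h_v(x)\|_2^2 .$$

Expanding in Hermite polynomials and using $1-(1-\tau)^k\le k\tau$ gives

$$\mathrm{sens}_\tau(h)^2\le2\tau L(h)^2.\tag{2}$$

The expansion also shows that $\mathrm{sens}_\tau$ is nondecreasing in $\tau$. If the perturbations have covariance $(\sigma^2/d)I$, then $L(h)$ is $\sigma/\sqrt d$ times the gradient size with respect to the attributes.

### 3.3 Cuts and Symmetry

For $y\in[-1,1]^n$, put $\mathrm{cut}(G,y)=\mathbb E_{uv\in\mathcal E}(1-y_uy_v)/2$. This is the expected fraction of cut edges when nodes take independent signs with means $y_v$. Its maximum is $\mathrm{opt}(G)\ge1/2$. Let $\mathrm{ratio}(h)=\mathbb E\,\mathrm{cut}(G,h(x))/\mathrm{opt}(G)$. Recall that

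$$\alpha_{\mathrm{GW}}=\min_{-1\le\rho<1}\frac{\arccos(\rho)/\pi}{(1-\rho)/2},$$

with minimizer $\rho_*\approx-0.689$.

**Definition 3.** Let $L^*(G,\alpha)$ be the infimum of $L(h)$ over GNNs (1) with $\mathrm{ratio}(h)\ge\alpha$ on $G$. The *symmetry* of $G$ is $\mathrm{sym}(G)=\min\{n,\log_2|\mathrm{Aut}(G)|\}$.

## 4 MAIN RESULT

**Theorem 1.** *The following statements hold.*

*(a) [below the threshold] For every $G$ and $\alpha<\alpha_{\mathrm{GW}}$,*
$$L^*(G,\alpha)^2\le\frac{2}{\alpha_{\mathrm{GW}}-\alpha}.$$

*(b) [upper bound] For every $G$ and $\alpha<1$,*
$$L^*(G,\alpha)^2\le\frac{2\,\mathrm{sym}(G)}{1-\alpha}.$$

*(c) [above the threshold] For every $\alpha\in(\alpha_{\mathrm{GW}},1)$ there are $c>0$ and infinitely many connected graphs with*
$$L^*(G,\alpha)^2\ge c\,\mathrm{sym}(G)\qquad\text{and}\qquad\mathrm{sym}(G)\ge n^c .$$

*(d) [near-optimal cuts] There are constants $\alpha_0<1$, $c>0$ and infinitely many graphs with $L^*(G,\alpha_0)^2\ge cn$.*

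*Up to arbitrarily small slack, each of (a) and (b) is achieved by a single GNN on any given finite set of graphs. The lower bounds (c) and (d) hold for all locally Lipschitz equivariant models.*

Thus, on the graphs in (c) for $\alpha=0.88$, ratio $0.88$ costs as much as ratio $0.9999$, up to a constant factor. Ratio $0.87$ costs only a constant.

**Remark 1.** The hard graphs are highly symmetric, and (b) shows that this is unavoidable for a lower bound that allows networks of every size. The upper bounds make no claim of efficiency. All statements concern producing a cut, as opposed to estimating its value.

### 4.1 Uncertainty and GNNs

Part (c) follows from a result that needs no differentiability, so it also covers models with discrete outputs.

**Theorem 2.** *For every $\varepsilon>0$ there are $C$ and infinitely many connected graphs $G$ with $n\le\mathrm{sym}(G)^C$ on which every equivariant model satisfies*

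$$\mathrm{ratio}(h)\le\alpha_{\mathrm{GW}}+\varepsilon+\mathrm{sens}_\tau(h),\qquad\tau=\frac{C}{\mathrm{sym}(G)}.\tag{3}$$

Taking $\varepsilon=(\alpha-\alpha_{\mathrm{GW}})/2$ and using (2) gives $L(h)^2\ge\varepsilon^2\,\mathrm{sym}(G)/(2C)$. This proves Theorem 1(c).

### 4.2 Idea of the Proof

We start from a locally testable code $\Gamma$ of length $N$. Its parity checks form a satisfiable game. A gap reduction turns this game into a graph $G$ that has a large cut and on which a power of $\Gamma$ acts.

We then form a second game. The players also receive nearly identical random seeds, and must answer equivariantly in their seeds. Winning would require a stable and symmetric choice of one codeword out of $2^{\Omega(N)}$, which hypercontractivity forbids. The same reduction therefore turns the second game into a graph $G^\sharp$ with only small cuts.

Finally, seeds act on Gaussian IDs by sign changes in an eigenbasis of the symmetry group. Through this action, every equivariant model on $G$ defines a cut of $G^\sharp$. The two cut values differ by at most the sensitivity of the model.

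## 5 APPLICATIONS OF THE DERIVED BOUND

Fix $\varepsilon>0$ and let $G$ be one of the graphs in Theorem 2. Below, $c>0$ depends only on $\varepsilon$.

The first application allows any scaling of the network before the final decision.

**Proposition 1.** *Suppose an equivariant model on $G$ has $h_v=\mathrm{sign}(P_v)$ for polynomials $P_v$ of degree at most $k$. If $\mathrm{ratio}(h)\ge\alpha_{\mathrm{GW}}+2\varepsilon$, then $k\ge c\sqrt{\mathrm{sym}(G)}$.*

In practice one often resamples the IDs and keeps the best cut. The second application bounds what this can achieve.

**Proposition 2.** *Suppose every output $h_v$ of an equivariant model on $G$ is $L$-Lipschitz in the Euclidean norm. Then*

$$\mathbb P\Big(\mathrm{cut}(G,h(x))\ge(\alpha_{\mathrm{GW}}+3\varepsilon)\,\mathrm{opt}(G)\Big)\le\exp\Big(1-c\big(\mathrm{sym}(G)/L^2\big)^{1/3}\Big).$$

Table 1: What an equivariant model needs to reach ratio $\alpha_{\mathrm{GW}}+3\varepsilon$ on the graphs of Theorem 2, where $\mathrm{sym}(G)=n^{\Omega(1)}$.

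| Resource | Requirement |
|---|---|
| Gradient size | $\Theta(\mathrm{sym}(G)^{1/2})$ |
| Degree of a polynomial threshold model | $\Omega(\mathrm{sym}(G)^{1/2})$ |
| Restarts of an $O(1)$-Lipschitz model | $\exp(\Omega(\mathrm{sym}(G)^{1/3}))$ |

## 6 CONCLUSION

For Max-Cut with Gaussian IDs, bounded gradients achieve every ratio below $\alpha_{\mathrm{GW}}$ and, in the worst case, no ratio above it. Every fixed ratio between $\alpha_{\mathrm{GW}}$ and $1$ has worst-case price $\Theta(\sqrt{\mathrm{sym}(G)})$. We do not determine the price at exactly $\alpha_{\mathrm{GW}}$. The best exponent of $n$ just above the threshold also remains open, and the one our proof gives is very small.

## REFERENCES

R. Abboud, İ. İ. Ceylan, M. Grohe, and T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.

Anonymous. On the effect of input perturbations for graph neural networks. Manuscript under double-blind review.

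I. Dinur, S. Evra, R. Livne, A. Lubotzky, and S. Mozes. Locally testable codes with constant rate, distance, and locality. *STOC*, 2022. arXiv:2111.04808.

I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014. arXiv:1305.1979.

D. Ellis, G. Kindler, and N. Lifshitz. An analogue of Bonami's lemma for functions on spaces of linear maps, and 2-2 games. *STOC*, 2023. arXiv:2209.04243.

N. Fleming and Y. Yoshida. Sensitivity lower bounds for approximation algorithms. arXiv:2411.02744, 2024.

D. Gamarnik. Barriers for the performance of graph neural networks (GNN) in discrete random structures. *PNAS*, 2023.

M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *JACM*, 1995.

L. Gonon, T. Meyer-Brandis, and N. Weber. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699, 2026.

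D. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Computational Complexity*, 2011.

S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 2007.

S. Khot, D. Minzer, and M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. *FOCS*, 2018.

S. Khot and N. Vishnoi. The unique games conjecture, integrality gap for cut problems and embeddability of negative type metrics into $\ell_1$. *FOCS*, 2005.

A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.

E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics*, 2010.

R. Nerem, M. Black, A. Vasileiou, C. Morris, and Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.

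R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026a.

OpenAI. A direct proof of optimal Max-Cut hardness. Preprint, github.com/openai/math, 2026b.

R. Sato, M. Yamada, and H. Kashima. Random features strengthen graph neural networks. *SDM*, 2021.

A. Soeteman, M. Benedikt, M. Grohe, and B. ten Cate. How expressive are graph neural networks in the presence of node identifiers? arXiv:2601.21882, 2026.

M. Yau, N. Karalias, E. Lu, J. Xu, and S. Jegelka. Are graph neural networks optimal approximation algorithms? *NeurIPS*, 2024.

Y. Yoshida and Z. Zhang. Sensitivity lower bounds via locally testable codes. arXiv:2606.31657, 2026.

## A TOOLS

**Fact 1 (codes).** There are constants $c_0>0$ and $q$ such that, for infinitely many $N$, there is a linear code $\Gamma\le\mathbb F_2^N$ with the following properties. Its dimension is at least $N/2$ and its minimum distance is at least $c_0N$. It is defined by $O(N)$ parity checks of weight between $2$ and $q$. Every word $y$ violates at least $c_0\,\mathrm{dist}(y,\Gamma)$ checks, where dist is Hamming distance.

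This follows from Theorem 1.1 of Dinur et al. (2022), whose tester picks uniformly one of $\Theta(N)$ linear local views. Replace each view by its parity checks, then delete the coordinates that vanish on all codewords and any empty checks. Every coordinate occurs in a check, since the distance exceeds $1$. We pad each check $u$ with unconstrained coordinates so that it lists exactly $q$ of them. Its satisfying assignments form a hyperplane $X_u\le\mathbb F_2^q$ that projects onto every coordinate.

**Fact 2 (no stable choice).** Let $(A_\gamma)_{\gamma\in\Gamma}$ be disjoint sets of equal measure in a uniform Boolean cube or in Gaussian space. Two $\rho$-correlated points with $0\le\rho\le1-4/N$ lie in a common $A_\gamma$ with probability at most $1/2$.

Indeed, by hypercontractivity both points lie in a set of measure $m$ with probability at most $m^{2/(1+\rho)}$ (O'Donnell, 2014). Summing gives at most $|\Gamma|^{-(1-\rho)/(1+\rho)}\le1/2$.

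**Fact 3 (parallel repetition; Dinur & Steurer, 2014, Corollary 1.2).** If a projection game, possibly with weights and parallel edges, has value at most $1-c$, then its $t$-fold repetition has value at most $(1-c^2/16)^t$.

For $\mathbb F_2$-spaces $Y,K$, a *$b$-slice* of $\mathrm{Hom}(Y,K)$ is a translate of $\{M:M|_Z=0,\ \mathrm{im}\,M\subseteq K_0\}$, where $\dim Z+\mathrm{codim}\,K_0\le b$.

**Fact 4 (Ellis et al., 2023, Theorem 1.6).** For every $\eta>0$ there are $b\in\mathbb N$ and $\beta>0$, independent of $Y,K$, with the following property. Let $B\subseteq\mathrm{Hom}(Y,K)$ have density at most $\beta$ in every $b$-slice. Then a uniform element of $B$ plus a uniform rank-one map lies in $B$ with probability at most $\eta$.

For $g:\{\pm1\}^K\to[-1,1]$, write $\mathrm{Inf}^{\le k}_c(g)=\sum_{S\ni c,\,|S|\le k}\hat g(S)^2$.

**Fact 5 (Majority is Stablest; Mossel et al., 2010; Khot et al., 2007).** For every $\varepsilon>0$ there are $k_0$ and $\delta_0>0$, independent of $K$, with the following property. If $\mathrm{Inf}_c^{\le k_0}(g)\le\delta_0$ for all $c$, and $z,z'$ are $\rho_*$-correlated, then
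$$\mathbb E\,(1-g(z)g(z'))/2\le\arccos(\rho_*)/\pi+\varepsilon .$$

## B PROOF OF THEOREM 2

Sections B.1–B.3 build the reduction, and B.4–B.6 apply it to equivariant models. Finite vector spaces are over $\mathbb F_2$ unless stated otherwise.

### B.1 A Nonlinear Decoder

The next lemma is a form of the latent alphabet gadget of OpenAI (2026a).

**Lemma 1.** *For every $p\in(0,1)$ there is $r$ with the following property. There are finite spaces $K\le V$ with $|K|$ arbitrarily large, a map $\mathrm{dec}:V\to K$ and a distribution $\nu$ on $V$ such that:*

1. *$\mathrm{dec}(x+c)=\mathrm{dec}(x)+c$ for all $x\in V$ and $c\in K$;*
2. *$\mathbb P(\mathrm{dec}(x+a)\ne\mathrm{dec}(x))\le p$ for uniform $x$ and independent $a\sim\nu$;*
3. *$\mathbb P_{a\sim\nu}(Sa=0)\le p$ for every linear map $S$ on $V$ with $\mathrm{rank}(S|_K)\ge r$.*

*Proof.* Let $\mathbb F$ be a large finite field of characteristic $2$, and let $B=\mathbb F^3$. Let $\vartheta=1/(|\mathbb F|^2+|\mathbb F|+1)$, the reciprocal of the number of $\mathbb F$-lines through the origin of $B$. Put $Q(x)=(x_2x_3,x_1x_3,x_1x_2)$. For such a line $A$, set

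$$U_A=\{(a,Q(a)+w):a\in A,\ w\in A^\perp\}\subseteq B^2 .$$

Since $Q$ is additive on $A$, this is an $\mathbb F_2$-subspace of size $|B|$. These subspaces span $B^2$. Let $\mathcal J$ be the set of all $\mathbb F_2$-linear isomorphisms from $B$ onto some $U_A$.

**Construction.** Start with $V=K=B$, the identity decoder and uniform $\nu$. Given a gadget with $K$ identified with $B$, define the next level by

$$V'=V^{\mathcal J}\Big/\Big\{(c_J)\in B^{\mathcal J}:\sum_JJc_J=0\Big\}.$$

The image of $B^{\mathcal J}$ in $V'$ is identified with $B^2$ through $\sum_JJc_J$. Let $K'=0\times B$. For $u\in V^{\mathcal J}$, set

$$(x,y)=\sum_JJ\,\mathrm{dec}(u_J),\qquad\mathrm{dec}'(u)=y+Q(x).$$

By property 1 at the previous level, this is well defined on $V'$ and satisfies property 1. The new noise places a sample of $\nu$ in a uniform coordinate $J$. We use $H=\lceil\ln(1/p)/\vartheta\rceil$ levels.

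**Property 2.** Let $\Delta$ be the change in $\mathrm{dec}(u_J)$ caused by the noise. Translating $u$ by $B^{\mathcal J}$ preserves $\Delta$, so $(x,y)$ is uniform and independent of $(J,\Delta)$. Also, $J$ is independent of $\Delta$.

If $\Delta=0$, the output does not change. Given $\Delta\ne0$ and $A$, the vector $J\Delta=(a,Q(a)+w)$ is uniform in $U_A\setminus\{0\}$. The output changes by $w+x\times a$, where $\times$ is the cross product. This is nonzero if $a=0$, and uniform in $A^\perp$ otherwise. It therefore vanishes with probability

$$\frac{|\mathbb F|^3-|\mathbb F|^2}{|\mathbb F|^3-1}\cdot\frac1{|\mathbb F|^2}=\vartheta .$$

Hence the final error is at most $(1-\vartheta)^H\le p$.

**Generic subspaces.** Call an $s$-dimensional $\mathbb F_2$-subspace $Z\le B$ *generic* if two conditions hold. First, its nonzero elements lie on distinct $\mathbb F$-lines. Second, for every $\mathbb F_2$-linear $g:Z\to B$, at most $3s$ nonzero $z\in Z$ satisfy

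$$(g(z)\cdot z)^2=z_1z_2z_3.\tag{4}$$

We claim that, for fixed $s$, a uniform $Z$ is generic with probability $1-o(1)$ as $|\mathbb F|\to\infty$.

Take independent uniform $z^1,\dots,z^s\in B$ and write $z(b)=\sum_ib_iz^i$ for $b\in\mathbb F_2^s$. The vectors $z(b)$ with $b\neq0$ are uniform and pairwise independent. So with probability $1-o(1)$ they are nonzero and satisfy the first condition.

For the second condition, fix a set $D$ of $3s+1$ nonzero vectors $b$. If (4) holds at $z(b)$ for all $b\in D$, then the system

$$\sum_{i\le s,\ l\le3}G_{il}\,b_i\,z_l(b)^2=z_1(b)z_2(b)z_3(b)\qquad(b\in D)\tag{5}$$

is solvable in the unknowns $G_{il}$.

Regard the $z^i_l$ as indeterminates, and suppose (5) is solvable over the field $\mathbb F_2(z)$. The squarefree monomials form a basis of this field over its subfield of squares. Let $\mathcal W$ be the span, over that subfield, of the $3s$ functions $b\mapsto b_iz_l(b)^2$ on $D$. Comparing coefficients of $z_1^iz_2^jz_3^k$ shows that every function $b_ib_jb_k$ lies in $\mathcal W$. On the other hand, $\mathcal W$ lies in the span of the functions $b_ib_j$. So $\mathcal W$ contains each $b_i$ and is closed under multiplication by each $b_i$. Since $0\notin D$, it contains all functions on $D$. This contradicts $\dim\mathcal W\le3s$.

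Thus some combination of the equations (5), with polynomial coefficients, has left side zero and right side a nonzero polynomial. This polynomial does not depend on $\mathbb F$, so it vanishes at a random point with probability $o(1)$. A union bound over $D$ proves the claim.

**Property 3.** Choose an $r$-dimensional space $\mathcal S$ of linear forms that factor through $S$ and restrict injectively to $K$. Follow the random coordinates $J$ of the noise from the top level down. At each step, pull $\mathcal S$ back to coordinate $J$. Then pass to a subspace that restricts injectively to the new $K$ and has the same image there.

At a given level, the restriction of $\mathcal S$ to $B^2$ consists of the forms

$$(x,y)\mapsto\mathrm{Tr}(g(z)\cdot x+z\cdot y),\qquad z\in Z,$$

for some $Z\le B$ and linear $g$. The next dimension is that of their restriction to $U_A$. Given $A$ and the past, $J$ is a uniform isomorphism onto $U_A$, so the next $Z$ is uniform among subspaces of its dimension.

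A form with $z\ne0$ vanishes on $0\times A^\perp$ exactly when $z\in A$. Its value at $(tz,Q(tz))$ is $\mathrm{Tr}\big(t^2((g(z)\cdot z)^2+z_1z_2z_3)\big)$. Hence it vanishes on $U_A$ exactly when $z\in A$ and (4) holds.

So if $Z$ is generic of dimension $s$, the dimension drops by at most one, with probability at most $3s\vartheta$. For any $Z$, it drops with probability at most $2^r\vartheta$. Use the potential $\mathcal H_s=\sum_{i\le s}1/i$, and count the top level as nongeneric. The expected total loss of potential is at most

$$3\vartheta H+2^r\mathcal H_r\big(\vartheta+o(1)\vartheta H\big)\le3\ln(1/p)+1$$

for fixed $r$ and large $\mathbb F$.

Choose $s_0$ with $2^{-s_0}\le p/2$, and then $r$ with $\mathcal H_r-\mathcal H_{s_0}\ge2(3\ln(1/p)+1)/p$. By Markov's inequality, the final dimension is at most $s_0$ with probability at most $p/2$. Otherwise, the final forms all vanish on the uniform bottom-level noise with probability at most $p/2$. Since $Sa=0$ forces them to vanish, property 3 follows. $\square$

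### B.2 From Affine Games to a Markov Chain

An *affine game* $\mathcal G$ of dimension $d\ge1$ is a distribution on the edges of a finite bipartite multigraph. Each vertex $u$ has an affine answer space $X_u$, and all left spaces have dimension $d$. Each edge $e=(u,v)$ has a surjective affine map $\pi_e:X_u\to X_v$. The value $\mathrm{val}(\mathcal G)$ is the maximum of $\mathbb P(\pi_e(y_u)=y_v)$ over assignments $y$.

Fix a gadget from Lemma 1 and integers $k,T$. Let $\Omega$ be the set of pairs $\omega=(U,P)$, where $U=(u_1,\dots,u_k)$ lists left vertices and $P:X_U=\prod_jX_{u_j}\to V$ is affine. Under the measure $\mu$, the $u_j$ are independent samples of the left marginal and $P$ is uniform. The group $K$ acts freely by $\omega+c=(U,P+c)$. Define two Markov chains.

- The chain $\mathsf N$ replaces $P$ by $P+\ell a$, where $a\sim\nu$ and $\ell:X_U\to\mathbb F_2$ is a uniform affine function.
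- The chain $\mathsf W$ stays put with probability $1/2$. Otherwise it picks a uniform slot $j$ and a random edge $e=(u_j,v)$ at $u_j$. If $P=\bar P\circ\pi_e$, with $\pi_e$ applied in slot $j$, it picks a random edge $e'=(u',v)$ at $v$. It then replaces $u_j$ by $u'$ and $P$ by $\bar P\circ\pi_{e'}$. If $P$ does not factor in this way, it stays put.

Both chains commute with $K$ and are reversible for $\mu$. For $\mathsf W$, the flow of a move is proportional to $\mathbb P(e)\mathbb P(e')/\mathbb P(v)$, which is symmetric. The chain $\mathsf W$ is positive semidefinite by laziness, and $\mathsf N$ is so by Step 1 below. Hence $\mathsf Q=\mathsf W^T\mathsf N\mathsf W^T$, where $T$ denotes a power, satisfies $0\preceq\mathsf Q\preceq I$.

OpenAI (2026a) identifies tables that represent the same function. We connect them by a walk of bounded length instead, so that the seeds introduced in B.4 move only slightly.

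**Lemma 2.** *For every $p$ there are a gadget as in Lemma 1, with $|K|$ as large as desired, and $\delta>0$ with the following property. For every $d$ there are $k,T$ such that, for every affine game of dimension $d$ and value at most $\delta$,*

$$\langle\psi,\mathsf Q\psi\rangle_\mu\le\frac{2p}{|K|}\quad\text{whenever }\psi\ge0\text{ and }\sum_{c\in K}\psi(\omega+c)\le1\text{ for all }\omega.$$

*Proof.* Let $\theta=p2^{-r}/4$, and take $b,\beta$ from Fact 4 with $\eta=\theta^2/2$. Choose the gadget with $|K|\ge\max\{4/\theta^2,\,2^{b+1}/(\theta\beta)\}$. Put

$$\zeta=\frac{\theta}{2|K|^{b+1}},\qquad\kappa=\frac{\theta\beta}{4|K|^b},\qquad\delta=\frac{\zeta\kappa^2}{32}.$$

Suppose $\psi$ violates the conclusion, and let $\varphi=\mathsf W^T\psi$. Its sums over $K$-orbits are at most $1$, so $\|\varphi\|^2\le\mathbb E\varphi\le1/|K|$. We have $\langle\varphi,\mathsf N\varphi\rangle>2p/|K|$. For one stationary step $\omega\to\omega'$ of $\mathsf W$,

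$$\mathbb E(\varphi(\omega)-\varphi(\omega'))^2\le2\max_{0\le t\le1}t^{2T}(1-t)\le1/T.\tag{6}$$

**Step 1: dense slices.** Let $Y$ be the dual of the space of affine functions on $X_U$. Then $X_U$ is the hyperplane $\{\ell_0=1\}$ of $Y$, where $\ell_0$ corresponds to the constant function $1$. Affine maps on $X_U$ are linear maps on $Y$.

The characters in $P$ are $(-1)^{\mathrm{tr}(PS)}$ for linear $S:V\to Y$. The corresponding eigenvalue of $\mathsf N$ is $\mathbb P_\nu(Sa=0)$. Let $\mathsf R$ be defined like $\mathsf N$, but with $a$ uniform in $K$. Its eigenvalue is $2^{-\mathrm{rank}(S|_K)}$. Property 3 gives $\mathsf N\preceq pI+2^r\mathsf R$, so $\langle\varphi,\mathsf R\varphi\rangle\ge4\theta/|K|$.

Let $B=\{\varphi\ge\theta\}$. Since $\varphi(\omega)\varphi(\omega')\le1_B(\omega)1_B(\omega')+\theta\varphi(\omega)+\theta\varphi(\omega')$, we get

$$\langle1_B,\mathsf R1_B\rangle\ge2\theta/|K|,\qquad\mu(B)\le1/(\theta|K|).$$

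Consider the $b$-slices inside all cosets of $\mathrm{Hom}(Y,K)$, for all $U$. Call a slice *dense* if $B$ has density above $\beta$ in it, and let $D$ be the union of the dense slices. The set $B\setminus D$ has density at most $\beta$ in every slice.

For large $k$, the increment of $\mathsf R$ is zero with probability at most $\theta^2/2$. Otherwise it is a uniform rank-one map. Applying Fact 4 in each coset gives

$$\langle1_{B\setminus D},\mathsf R1_{B\setminus D}\rangle\le\theta^2\mu(B)\le\theta/|K|.$$

Therefore $\mu(D)\ge\theta/(2|K|)$. There are at most $|K|^b$ choices of $K_0$. Fix one whose dense slices cover measure at least $\zeta$.

**Step 2: a large Fourier coefficient.** Fix a linear section $\sigma:V/K_0\to V$. For an affine map $A:X_U\to V/K_0$, define

$$f_{U,A}(M)=\varphi(U,\sigma A+M),\qquad M\in\mathrm{Hom}(Y,K_0).$$

With probability at least $\zeta$ over $U$ and uniform $A$, the function $f=f_{U,A}$ has mean at least $\theta\beta$ on a set $\{M:M|_Z=M_0|_Z\}$ with $\dim Z\le b$. This mean equals

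$$\sum_{S:K_0\to Z}\hat f(S)(-1)^{\mathrm{tr}(M_0S)}.$$

Averaging $f$ over constant shifts by $K_0$ retains exactly the terms with $\ell_0S=0$. That average is at most $1/|K_0|\le\theta\beta/2$ everywhere. The other terms, of which there are at most $|K|^b$, therefore sum to at least $\theta\beta/2$. So some $S$ satisfies

$$\ell_0S\ne0,\qquad|\hat f_{U,A}(S)|\ge2\kappa.\tag{7}$$

Call $(U,A)$ *good* if such an $S$ exists, and fix one $S$ for each good pair.

Let $Y_j\le Y$ be the $d$-dimensional direction space of slot $j$. Call $j$ *exceptional* if

$$\sum_{0\ne\Delta:K_0\to Y_j}\hat f(S+\Delta)^2>\kappa^2|K|^{-d}.$$

These sums involve disjoint sets of coefficients. By Parseval's identity, at most $|K|^d/\kappa^2$ slots are exceptional.

For an edge $e$ at $u_j$, let $f_e(\bar M)=f(\bar M\circ\pi_e)$. The linear extension of $\pi_e$ has kernel inside $Y_j$, and $\hat f_e(\pi_eS)$ is the sum of $\hat f(S+\Delta)$ over all $\Delta:K_0\to\ker\pi_e$. If $j$ is not exceptional, (7) and Cauchy–Schwarz give

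$$|\hat f_e(\pi_eS)|\ge\kappa.\tag{8}$$

**Step 3: a strategy for $\mathcal G$.** The players receive the two ends of a random edge $e=(u,v)$. They share a uniform slot $j$, independent left vertices $(u_i)_{i\ne j}$, a uniform affine map $A:\prod_{i\ne j}X_{u_i}\to V/K_0$, and a uniform $c\in K_0$.

The left player sets $u_j=u$. If $(U,A)$ is good and $\ell_0Sc=1$, she answers slot $j$ of $Sc\in X_U$.

The right player samples $e'=(u',v)$ and forms $f_{e'}$ with $u'$ in slot $j$. It has the same domain as $f_e$. He picks a uniform $S'$ with $|\hat f_{e'}(S')|\ge\kappa/2$; there are at most $4/\kappa^2$ choices. If $\ell_0S'c=1$, he answers slot $j$ of $S'c$. In all other cases the players answer arbitrarily.

Under the law of Step 2, $A$ ignores each slot independently with probability $q_0=|V/K_0|^{-d}$. Relative to that law and a uniform $j$, the law of $(U,A,j)$ in the strategy has density $1\{A\text{ ignores }j\}/q_0$. The number of ignored slots is binomial. Hence $(U,A)$ is good and $j$ is not exceptional with probability at least

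$$\zeta-\frac1{\sqrt{kq_0}}-\frac{|K|^d}{\kappa^2kq_0}.$$

For uniform $\bar M$, the values $f_e(\bar M)$ and $f_{e'}(\bar M)$ are the values of $\varphi$ at the two ends of a move of $\mathsf W$. The table at the first end is uniform, conditioned on an event of probability at least $|V|^{-d}$. So this move has density at most $2|V|^d$ relative to a stationary step. By (6) and Markov's inequality,

$$\mathbb P\big(\|f_e-f_{e'}\|_2>\kappa/2\big)\le\frac{8|V|^d}{\kappa^2T}.$$

For large $k,T$, both (8) and $\|f_e-f_{e'}\|_2\le\kappa/2$ hold with probability at least $\zeta/2$. Then $S'=\pi_eS$ with probability at least $\kappa^2/4$, and $\ell_0Sc=1$ with probability $1/2$. In that case the players win. So $\mathrm{val}(\mathcal G)\ge\zeta\kappa^2/16>\delta$, a contradiction. $\square$

### B.3 From the Chain to a Weighted Graph

Define a weighted graph $\mathrm{Gr}(\mathcal G)$, possibly with loops, as follows. Its nodes are the classes $[\omega,z]$ of $\Omega\times\{\pm1\}^K$ under $(\omega,z)\sim(\omega+c,z(\cdot+c))$. To sample an edge, draw $\omega_0\sim\mu$, two independent $\mathsf Q$-steps $\omega,\omega'$ from $\omega_0$, and $\rho_*$-correlated $z,z'$. Join $[\omega,z]$ to $[\omega',z']$. Cuts and sensitivities on this graph are averaged over this edge distribution and its marginal.

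**Lemma 3.** *For every $\varepsilon>0$ there are a gadget and $\delta>0$, and for every $d$ there are $k,T$, such that every affine game of dimension $d$ satisfies the following.*

1. *Loops have total weight at most $\varepsilon$.*
2. *If $\mathrm{val}(\mathcal G)=1$, some cut has value at least $(1-\rho_*)/2-\varepsilon$.*
3. *If $\mathrm{val}(\mathcal G)\le\delta$, every $[-1,1]$-valued assignment $f$ has $\mathrm{cut}(\mathrm{Gr}(\mathcal G),f)\le\arccos(\rho_*)/\pi+2\varepsilon$.*

*Proof.* Take $k_0,\delta_0$ from Fact 5, and $p\le\varepsilon$ with $2pk_0^2/\delta_0^2\le\varepsilon$. Apply Lemma 2.

Given $\omega,\omega',z$, a loop determines $z'$. So loops have weight at most $((1-\rho_*)/2)^{|K|}$, which is at most $\varepsilon$ for large $K$.

Let $y$ be a perfect assignment and put $c(U,P)=\mathrm{dec}(P(y_U))$. The chain $\mathsf W$ preserves $P(y_U)$, and a step of $\mathsf N$ changes $c$ with probability at most $p/2$. By property 1 of Lemma 1, $f([\omega,z])=z(c(\omega))$ is well defined. Its value is at least $(1-\rho_*)/2-p$.

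For part 3, write $f_\omega(z)=f([\omega,z])$. Let $g_\omega$ be the average of $f_{\omega'}$ over a $\mathsf Q$-step from $\omega$. The cut value is $\mathbb E(1-g_\omega(z)g_\omega(z'))/2$.

Put $\psi(\omega)=\mathrm{Inf}_0^{\le k_0}(f_\omega)/k_0$. Then $k_0\psi(\omega+c)=\mathrm{Inf}_c^{\le k_0}(f_\omega)$, so $\psi$ has orbit sums at most $1$. By convexity, $\mathrm{Inf}_c^{\le k_0}(g_\omega)\le k_0(\mathsf Q\psi)(\omega+c)$. Lemma 2 gives $\|\mathsf Q\psi\|^2\le\langle\psi,\mathsf Q\psi\rangle\le2p/|K|$. By Markov's inequality and a union bound over $c$, the function $g_\omega$ has an influence above $\delta_0$ with probability at most $2pk_0^2/\delta_0^2\le\varepsilon$. Apply Fact 5 to all other $\omega$. $\square$

### B.4 A Game Played on the Random Seed

Take $\Gamma$ from Fact 1, with $N$ large. The game $\mathcal G_0$ picks a uniform check $u$ and a uniform coordinate $i$ listed in it. The constraint is the projection $X_u\to X_i=\mathbb F_2$. Each $\gamma\in\Gamma$ gives a perfect assignment $(\gamma_u,\gamma_i)$.

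Let $\iota:\Gamma\to\mathbb F_2^D$ be any injective linear map. We call elements $s\in\mathbb F_2^D$ *seeds*, and write $[s]=s+\iota\Gamma$. A *noisy copy* of $s$ flips each bit independently with probability $2/N$.

The game $\mathcal G_0^\sharp$ has a vertex $(w,[s])$ for each vertex $w$ of $\mathcal G_0$ and each coset $[s]$. Its answers are the maps

$$\xi:[s]\to X_w\quad\text{with}\quad\xi(s+\iota\gamma)=\xi(s)+\gamma_w .$$

Evaluation at any seed in the coset is an affine isomorphism from this answer space to $X_w$. To sample an edge, draw an edge $(u,i)$ of $\mathcal G_0$, a uniform $s$ and a noisy copy $s'$. The constraint between $(u,[s])$ and $(i,[s'])$ is $\xi(s)_i=\xi'(s')$. It is unchanged when both seeds are translated by $\iota\gamma$. Both games are affine of dimension $q-1$.

**Lemma 4.** *There is $c_1>0$, independent of $N$, $D$ and $\iota$, such that $\mathrm{val}(\mathcal G_0^\sharp)\le1-c_1$.*

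*Proof.* The right player's answers define words $y(s)\in\mathbb F_2^N$ with $y(s+\iota\gamma)=y(s)+\gamma$. Suppose the players fail with probability $\eta$. Let $s',s''$ be independent noisy copies of $s$.

For a uniform check $u$, the restriction $y(s')|_u$ differs from the left answer at $(u,s)$ with probability at most $q\eta$. The same holds for $s''$. There are $O(N)$ checks and they cover all coordinates. So Fact 1 gives

$$\mathbb E\,\mathrm{dist}(y(s'),\Gamma)=O(\eta N),\qquad\mathbb E\,\mathrm{dist}(y(s'),y(s''))=O(\eta N).$$

The sets $A_\gamma=\{s:\mathrm{dist}(y(s),\gamma)<c_0N/3\}$ are disjoint translates of one another. If $\eta$ is below a small constant, then $s',s''$ lie in a common $A_\gamma$ with probability above $1/2$. Their correlation is $(1-4/N)^2$, so this contradicts Fact 2. $\square$

### B.5 Lifting an Equivariant Model

Fix $\varepsilon$, and take the gadget and $\delta$ from Lemma 3. Choose $t$ with $(1-c_1^2/16)^t\le\delta$, and then $k,T$ for dimension $t(q-1)$. Set

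$$G_0=\mathrm{Gr}(\mathcal G_0^{\otimes t}),\qquad G^\sharp=\mathrm{Gr}((\mathcal G_0^\sharp)^{\otimes t}),\qquad m=tk.$$

Part 2 of Lemma 3 applies to $G_0$. By Lemma 4 and Fact 3, part 3 applies to $G^\sharp$ for every $\iota$. The graph $G_0$ does not depend on $\iota$ and has $O(N^m)$ nodes.

A tuple $U$ now consists of $m$ checks. Each $\gamma=(\gamma^1,\dots,\gamma^m)\in\Gamma^m$ gives a point $\gamma_U\in X_U$. Let it act by

$$\gamma(U,P)=(U,P(\cdot+\gamma_U)).$$

This action commutes with $K$ and $\mathsf N$. It also commutes with $\mathsf W$, because codewords are perfect assignments. So $\Gamma^m$ acts on $G_0$ and preserves the weights.

**Lemma 5.** *Let $\Gamma^m$ act orthogonally on a Euclidean space $E$, and let $h$ be a $\Gamma^m$-equivariant model on $G_0$ with input in $E$. Then, with $\tau_0=32Tm/N$ and $N$ large,*

$$\mathbb E\,\mathrm{cut}(G_0,h(x))\le\frac{\arccos\rho_*}{\pi}+2\varepsilon+\frac12\,\mathrm{sens}_{\tau_0}(h).$$

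*Proof.* **The action of seeds on $E$.** The group acts by commuting orthogonal involutions. So $E$ has an orthonormal basis $(e_i)$ with

$$\gamma e_i=(-1)^{\sum_j\chi_{ij}(\gamma^j)}e_i$$

for linear forms $\chi_{ij}$ on $\Gamma$. Let $\iota$ list all the forms $\chi_{ij}$, followed by the $N$ coordinates of the codeword. This map is injective. For seeds $s=(s^1,\dots,s^m)$, define an orthogonal map by

$$O_se_i=(-1)^{\sum_js^j_{(i,j)}}e_i .$$

With $\iota$ applied in each position, we have $O_{s+\iota\gamma}=\gamma O_s$.

**The nodes of $G^\sharp$.** Evaluation at $s$ identifies the answer space of $(U,[s])$ with $X_U$. Hence a node $w$ of $G_0$ and seeds $s$ determine a node $[w,s]$ of $G^\sharp$. Replacing $s$ by $s+\iota\gamma$ translates this identification by $\gamma_U$. So all nodes of $G^\sharp$ arise in this way, and the only coincidences are $[w,s]=[\gamma w,s+\iota\gamma]$. By equivariance, each $g\in E$ gives a well-defined assignment

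$$f_g([w,s])=h_w(O_sg).$$

**The edges of $G^\sharp$.** Under these identifications, the stationary measure for $G^\sharp$ is the image of $\mu$ together with independent uniform seeds. A step of $\mathsf N$ is the step for $G_0$ with the seeds unchanged. Each constraint of $\mathcal G_0^\sharp$ becomes the underlying constraint of $\mathcal G_0$ when read at the seeds $s,s'$ that define it. So a step of $\mathsf W$ is the step for $G_0$, except that a move in a slot also applies the noise twice to each of its $t$ seeds.

An edge involves $4T$ steps of $\mathsf W$. Thus a random edge of $G^\sharp$ is $([w,s],[w',s'])$, where $(w,w')$ is a random edge of $G_0$. Conditionally on all choices made for $G_0$, the tuple $s$ is uniform, and $s'$ arises from it by at most $8T$ independent applications of the noise in each position.

**Comparison.** Let $g$ be a standard Gaussian, and put $x=O_sg$ and $\tilde x=O_{s'}g$. Condition on the choices made for $G_0$. Then $x$ is a standard Gaussian. Distinct coordinates $i$ use distinct seed bits, so $\tilde x$ arises from $x$ by independent sign flips. They have a common probability of at most $16Tm/N$, so each sign has mean $\rho\in[1-\tau_0,1]$.

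Expand $h_{w'}$ in the Hermite basis for $(e_i)$. Let $\mathrm{odd}(\mathbf k)$ count the odd entries of a multi-index $\mathbf k$. Then

$$\mathbb E|h_{w'}(x)-h_{w'}(\tilde x)|^2=2\sum_{\mathbf k}\hat h_{w'}(\mathbf k)^2\big(1-\rho^{\mathrm{odd}(\mathbf k)}\big)\le2\sum_{\mathbf k}\hat h_{w'}(\mathbf k)^2\big(1-(1-\tau_0)^{|\mathbf k|}\big).$$

The average of the right side over $w'$ is $\mathrm{sens}_{\tau_0}(h)^2$. Therefore

$$\mathbb E\,\mathrm{cut}(G_0,h(x))\le\mathbb E_g\,\mathrm{cut}(G^\sharp,f_g)+\tfrac12\,\mathrm{sens}_{\tau_0}(h).$$

Part 3 of Lemma 3 bounds the first term on the right. $\square$

### B.6 Final Step of the Proof

It remains to make $G_0$ simple and unweighted, and to remove all automorphisms outside $\Gamma^m$. Here $o(1)$ refers to $N\to\infty$.

**Removing weights.** Let $n_0$ be the number of nodes of $G_0$, and let $M=\lceil n_0^2/\varepsilon\rceil$. For $w\ne w'$, let $n_{ww'}$ be $M$ times the weight of $\{w,w'\}$, rounded down. Discard loops and isolated nodes. After normalization, the edge distribution has changed by at most $2\varepsilon$ in total variation.

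Take a prime $\wp$ between $M+N$ and $2(M+N)$, and replace each node by a cloud $\mathbb F_\wp^2$. Join $(w,a,b)$ to $(w',a',b')$ when $a+a'+bb'\in\{1,\dots,n_{ww'}\}$.

The bipartite graph between two clouds is regular of degree $n_{ww'}\wp$. Take the Fourier transform in the first coordinate. At each nonzero frequency, the adjacency operator is a Fourier matrix in the second coordinate, times a scalar of modulus at most $n_{ww'}$. At frequency zero it has rank one. So its normalized nontrivial singular values are at most $\wp^{-1/2}$.

The group $\Gamma^m$ acts on the new graph through $w$.

**Removing extra automorphisms.** Add the following nodes.

- For $j\le m$, $i\le N$ and $b\in\mathbb F_2$, add a *literal* $(j,i,b)$.
- For each $j$, check $u$ and $a\in X_u$, add a *check node* adjacent to the literals $(j,i,a_i)$ with $i\in u$.
- For each orbit of cloud nodes, fix a representative $v$. The node $\gamma v$ depends only on $\gamma|_I$, where $I$ is a set of at most $mq$ pairs $(j,i)$. For each possible $\gamma|_I$, add a *pattern node* adjacent to $\gamma v$ and to the literals $(j,i,\gamma_i^j)$ with $(j,i)\in I$.
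- Add two hubs adjacent to all other nodes.

Give a separate color to each pair of literals $(j,i,\cdot)$, to the check nodes of each $(j,u)$, to each cloud orbit, to the pattern nodes of each orbit, and to each hub. The group $\Gamma^m$ acts faithfully and preserves colors.

Conversely, a color-preserving automorphism translates the literals by words $y^1,\dots,y^m$. The check nodes force each $y^j$ to lie in $\Gamma$. After composing with this element of $\Gamma^m$, the automorphism fixes all literals. It then fixes all check nodes and pattern nodes, and hence all cloud nodes.

Encode the colors by attaching pairwise nonisomorphic rigid rooted trees of size $O(\log N)$. For example, use a path whose first nodes carry a leaf or not according to the binary digits of the color, followed by three bare nodes. The graph before this step is the 2-core of the result, so every automorphism preserves it and its colors.

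The resulting graph $G$ is connected and has $\mathrm{Aut}(G)\cong\Gamma^m$. It has $2mN\le n\le N^{O(1)}$ nodes, so $mN/2\le\mathrm{sym}(G)\le mN$. We added $O((n_0\wp^2+N)\log N)$ edges to $\Omega(M\wp^3)$ cloud edges, which is an $o(1)$ fraction.

**Conclusion.** We have $\mathrm{opt}(G)\ge(1-\rho_*)/2-3\varepsilon-o(1)$. Given an equivariant model $h$ on $G$, let $\bar h_w$ be its average over the cloud of $w$, with $\bar h_w=0$ for discarded nodes. This is a $\Gamma^m$-equivariant model on $G_0$. The singular value bound and Jensen's inequality give, uniformly in $h$,

$$\mathrm{cut}(G,h)\le\mathrm{cut}(G_0,\bar h)+2\varepsilon+o(1),\qquad\mathrm{sens}_{\tau_0}(\bar h)^2\le\mathrm{sens}_{\tau_0}(h)^2+8\varepsilon+o(1).$$

Apply Lemma 5 and divide by $\mathrm{opt}(G)\ge1/2$. For large $N$,

$$\mathrm{ratio}(h)\le\alpha_{\mathrm{GW}}+O(\sqrt\varepsilon)+\mathrm{sens}_{\tau_0}(h),$$

with an absolute implied constant. Finally, $\tau_0\le32Tm^2/\mathrm{sym}(G)$. Rescaling $\varepsilon$ and taking $C$ large proves Theorem 2. $\square$

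## C PROOF OF THEOREM 1

Part (c) was deduced in Section 4.1.

### C.1 Realizing Equivariant Maps by Message Passing

**Lemma 6.** *Consider finitely many isomorphism classes of connected graphs. For each graph in them, let $F:\mathbb R^n\to[-1,1]^n$ be continuously differentiable with bounded gradient, and suppose these maps commute with isomorphisms. For every $\eta>0$ there is one GNN (1) such that, on all these graphs and at all nodes,*

$$\mathbb E|h_v-F_v|^2\le\eta,\qquad\mathbb E\|\nabla h_v\|^2\le\mathbb E\|\nabla F_v\|^2+\eta .$$

*Here $F$ is evaluated on the first channel of the IDs, and $\nabla h_v$ is taken over all channels.*

*Proof.* Truncate the Hermite expansion of $F$ at a large degree. The resulting polynomial map $P$ is equivariant, is close to $F$ in $L^2$, and has no larger mean square gradient.

For a connected rooted graph $H$ with exponents $k_i$, consider $\sum_\phi\prod_ix_{\phi(i)}^{k_i}$, summed over injective homomorphisms $\phi$ that send the root to $v$. If $(G,v)\cong H$, these sums span all polynomials invariant under the stabilizer of $v$. They vanish on every other rooted graph whose number of nodes plus edges is at most that of $H$. By induction on this number, one linear combination of such sums equals $P_v$ on all our rooted graphs. Möbius inversion rewrites it using sums over all homomorphisms from connected rooted graphs.

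Choose a spanning tree in each of these graphs. Replace each non-tree edge $e=ij$ by a new leaf $j_e$ attached to $i$. Multiply the summand by $\xi^e_{\phi(j_e)}\xi^e_{\phi(j)}$, where $\xi^e$ is a fresh Gaussian channel. This factor has expectation $1\{\phi(j_e)=\phi(j)\}$. We obtain a polynomial $R_v(x,\xi)$ with $\mathbb E_\xi R_v=P_v(x)$.

The polynomial $R_v$ is a combination of weighted tree sums. It is computed from the leaves to the root by neighbor sums and products at nodes. The architecture (1) can do this: $\Phi_\ell$ appends a zero block to the state, and $\Psi_{\ell+1}$ writes messages into that block.

Average $R_v$ over $J$ independent copies of $\xi$. As $J\to\infty$, the average and its $x$-gradient converge in $L^2$ to $P_v$ and $\nabla P_v$. The mean square gradient in all the new channels is $\mathbb E\|\nabla_\xi R_v\|^2/J$, which tends to zero. Finally, apply a smooth $1$-Lipschitz map $\mathbb R\to[-1,1]$ that is uniformly close to the identity on $[-1,1]$. $\square$

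A GNN acts separately on components, and a component has no larger symmetry than the whole graph. So it suffices to construct $F$ on connected graphs with at least one edge.

### C.2 Parts (a) and (b)

**Part (a).** Let $X$ be the optimal solution of the Max-Cut semidefinite program with the least Frobenius norm. It is unique, so $y=X^{1/2}x$ is equivariant. Each $y_v$ is a standard Gaussian whose gradient has norm one. The cut $\mathrm{sign}(y)$ has expected value at least $\alpha_{\mathrm{GW}}\,\mathrm{opt}(G)$ (Goemans & Williamson, 1995).

Set $F_v=\tanh(y_v/\eta)$. The Gaussian density is at most $1/\sqrt{2\pi}$, so

$$\mathbb E|F_v-\mathrm{sign}(y_v)|\le\frac{2\eta\ln2}{\sqrt{2\pi}}\le\eta,\qquad\mathbb E\|\nabla F_v\|^2\le\frac{4}{3\eta\sqrt{2\pi}}\le\frac1\eta .$$

The ratio is thus at least $\alpha_{\mathrm{GW}}-2\eta$. Apply Lemma 6 and let $\eta\uparrow(\alpha_{\mathrm{GW}}-\alpha)/2$.

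**Part (b).** For each isomorphism class, fix one orbit $\mathcal O\subseteq\{\pm1\}^n$ of maximum cuts under $\mathrm{Aut}(G)$. Then $\ln|\mathcal O|\le\mathrm{sym}(G)$. Put $\beta=\sqrt{2\ln|\mathcal O|}/\eta$ and $a_v=\beta\sqrt{\lambda_v}$. Give $s\in\mathcal O$ probability proportional to $\exp(\sum_va_vs_vx_v)$, and let $F_v(x)$ be the mean of $s_v$. Then $\partial_uF_v=a_u\mathrm{Cov}(s_u,s_v)$.

Gaussian integration by parts and the standard bound on Gaussian maxima give

$$\sum_va_v^2\,\mathbb E\,\mathrm{Var}(s_v)=\mathbb E\sum_va_vx_vF_v\le\mathbb E\max_{s\in\mathcal O}\sum_va_vs_vx_v\le\beta\sqrt{2\ln|\mathcal O|}.$$

Hence $\mathbb E_v\mathbb E\,\mathrm{Var}(s_v)\le\eta$, which is also trivially true if $|\mathcal O|=1$. Since $|\mathrm{Cov}(s_u,s_v)|\le(\mathrm{Var}(s_u)+\mathrm{Var}(s_v))/2$, the expected cut is at least $\mathrm{opt}(G)-\eta/2$. So the ratio is at least $1-\eta$. Moreover,

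$$\mathbb E\|\nabla F_v\|^2\le\sum_ua_u^2\,\mathbb E\,\mathrm{Var}(s_u)\le\frac{2\ln|\mathcal O|}{\eta}.$$

Apply Lemma 6 and let $\eta\uparrow1-\alpha$. $\square$

### C.3 Part (d)

Take $\Gamma$ from Fact 1. Create a reference node $o$, literals $(i,b)$ for $i\le N$ and $b\in\mathbb F_2$, and nodes $(u,a)$ for checks $u$ and $a\in X_u$. The code acts on these nodes by translation. For signs $z$, put $t_w=1\{z_w\ne z_o\}$ and

$$\Pi=\sum_u\Big[\Big(\sum_at_{u,a}-1\Big)^2+\sum_{i\in u}(t_{i,0}+t_{i,1}-1)^2+\sum_a\sum_{i\in u}t_{u,a}\,t_{i,1+a_i}\Big].$$

This penalty is $\Gamma$-invariant and has minimum $0$. The word $(t_{i,1})_i$ violates at most $\Pi$ checks, and $t_{i,0}+t_{i,1}\ne1$ for at most $\Pi$ indices $i$. By Fact 1, the literal vector $t_{\mathrm{lit}}$ is within distance $O(\Pi)$ of $\mathrm{enc}(\gamma)=(1\{b=\gamma_i\})_{i,b}$ for some codeword $\gamma$.

Using $t_w^2=t_w$ and $2t_wt_{w'}=t_w+t_{w'}-1\{z_w\ne z_{w'}\}$, write

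$$2\Pi=\text{const}-\sum_{\{w,w'\}}J_{ww'}\,1\{z_w\ne z_{w'}\}.$$

The $J_{ww'}$ are invariant integers with $\sum|J_{ww'}|=O(N)$, and $J_{(i,0),(i,1)}>0$. Join $w,w'$ by $|J_{ww'}|$ new paths, of length three if $J_{ww'}>0$ and of length two if $J_{ww'}<0$. Attach $N$ leaves to $o$.

This simple graph has $\Theta(N)$ nodes and edges, and $\Gamma$ acts on it. Every cut has at least $2\Pi$ fewer edges than a maximum cut. Each literal has weight $\lambda_w=\Omega(1/N)$, and $\lambda_o=\Omega(1)$.

Let $h$ be an equivariant model with ratio at least $\alpha_0$. Round it using new independent Gaussians $\xi_w$: set $z_w=1$ when the Gaussian distribution function at $\xi_w$ is at most $(1+h_w(x))/2$, and $z_w=-1$ otherwise. This preserves equivariance and the expected cut, so $\mathbb E\,\Pi=O((1-\alpha_0)N)$.

Now perturb $(x,\xi)$ with $\tau=4/N$. The sign $z_w$ changes with probability at most $\frac12\mathbb E|h_w(x)-h_w(x')|+o(1)$. So the expected number of changed entries of $t_{\mathrm{lit}}$ is $O(N)(\mathrm{sens}_\tau(h)+o(1))$.

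The sets $A_\gamma=\{(x,\xi):\mathrm{dist}(t_{\mathrm{lit}},\mathrm{enc}(\gamma))<c_0N/3\}$ are disjoint, and they have equal measure by equivariance. If both $1-\alpha_0$ and $\mathrm{sens}_\tau(h)$ were below a small constant, the two inputs would lie in a common $A_\gamma$ with probability above $1/2$. This contradicts Fact 2. So for a suitable $\alpha_0<1$ we have $\mathrm{sens}_\tau(h)=\Omega(1)$, and (2) gives $L(h)^2=\Omega(N)=\Omega(n)$. $\square$

## D PROOFS OF PROPOSITIONS 1 AND 2

**Proposition 1.** We use the rotation argument of Kane (2011). For independent Gaussians $x,x''$, the function $\theta\mapsto P_v(x\cos\theta+x''\sin\theta)$ has at most $2k$ sign changes on the circle. Its law is invariant under shifts of $\theta$. Therefore

$$\mathbb P(h_v(x)\ne h_v(x'))\le k\arccos(1-\tau)/\pi .$$

By (3), $\varepsilon^2\le\mathrm{sens}_\tau(h)^2=O(k\sqrt\tau)$, which gives the claim. $\square$

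**Proposition 2.** The function $R(x)=\mathrm{cut}(G,h(x))/\mathrm{opt}(G)$ is invariant and $2L$-Lipschitz. Let $p$ be the probability in question. We may assume $p>0$, so $\alpha_{\mathrm{GW}}+3\varepsilon\le1$. Put $\ell=1+\ln(1/p)$ and $\eta=\varepsilon^2/100$.

Divide $[\alpha_{\mathrm{GW}}+2\varepsilon,\alpha_{\mathrm{GW}}+3\varepsilon]$ into $\lceil\ell/\ln(1+\eta)\rceil$ intervals of equal length $2w$. By the pigeonhole principle, one of them, with center $\theta$, satisfies

$$\mathbb P(R\ge\theta-w)\le(1+\eta)\,\mathbb P(R\ge\theta+w).$$

Define a new equivariant model $\tilde h$. It runs $M=\lceil\ln(1/\eta)/p\rceil$ independent copies of $h$ and outputs the first one with $R\ge\theta$, or zero if there is none. Its ratio is at least $\alpha_{\mathrm{GW}}+2\varepsilon-\eta$. So (3) gives $\mathrm{sens}_\tau(\tilde h)\ge\varepsilon-\eta$.

With probability at least $1-2\eta$, some copy has $R\ge\theta-w$ and the first such copy has $R\ge\theta+w$. The same copy is then selected after the perturbation, unless some value of $R$ moves by at least $w$.

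Write $x,x'=\sqrt{1-\tau/2}\,g\pm\sqrt{\tau/2}\,g'$ with independent Gaussians $g,g'$. Given $g$, the difference $R(x)-R(x')$ is odd in $g'$ and $\sqrt{8\tau}L$-Lipschitz. By Gaussian concentration, its absolute value is at least $w$ with probability at most $2e^{-w^2/(16L^2\tau)}$. The same bound holds for each $h_v$. A union bound over the copies gives

$$(\varepsilon-\eta)^2\le\mathrm{sens}_\tau(\tilde h)^2\le w^2+8\eta+16Me^{-w^2/(16L^2\tau)}.$$

Since $w\le\varepsilon/2$, the last term is at least $\varepsilon^2/2$. Hence $w^2/(L^2\tau)=O(\ell)$, with constants depending only on $\varepsilon$. As $w=\Omega(1/\ell)$, we conclude that $\ell^3=\Omega(\mathrm{sym}(G)/L^2)$. $\square$
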